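# An Optimal Algorithm to Learn Monotone Read-Once Threshold Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty, Hancock, Hellerstein and Karpinski showed that monotone read-once threshold formulas on $n$ variables can be exactly identified with $O(n^3)$ membership queries in time $O(n^3)$. We give a deterministic algorithm that uses $n^2/2+O(n\log n)$ queries and time $O(n^2)$, and we show that $n(n+1)/2$ queries are necessary. We also determine the deterministic and randomized query complexity, up to a constant factor, for every basis of threshold functions that includes AND and OR. For AND, OR and majority gates of any fan-in it is $\Theta(n\log n)$. For formulas with negations, learned with $O(n)$ equivalence queries, we reduce the number of membership queries from $O(n^4)$ to $O(n^2\log n)$.

**Key words.** read-once threshold formulas, exact identification, membership queries, equivalence queries, lower bounds

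**Subject classifications.** 68Q32, 68Q25

## 1. Introduction

A learner using membership queries may evaluate an unknown function at points of its choice, and must determine the function exactly. We study the cost of this task for monotone read-once threshold formulas. In such a formula each variable occurs at most once, and each gate tests whether at least $k$ of its $m$ inputs are 1.

Bshouty *et al.* (1994) gave an algorithm for this class that takes $O(n^3)$ queries and time $O(n^3)$. For the subclass with only AND and OR gates, Angluin *et al.* (1993) had obtained $O(n^2)$ queries and time $O(n^3)$. Polynomial time learning, with the help of equivalence queries, extends to larger bases (Bshouty *et al.* 1995; see also Chistikov & Voronenko 2010). We know of no published improvement of either of the two query bounds.

In the first part of this paper we give a deterministic algorithm for the whole class that takes $\binom n2+O(n\log n)$ queries and time $O(n^2)$. On many formulas it asks far fewer queries. Define the *skew* of a $k$-out-of-$m$ gate with $1<k<m$ to be $m/\min(k,m-k+1)^2$. If all such gates have skew at most $\sigma$, the algorithm asks $O(n\log n+n\sigma)$ queries, without being told $\sigma$. Thus $O(n\log n)$ queries suffice for AND, OR and majority gates of unbounded fan-in. This improves the bound of Angluin *et al.* as well.

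In the second part we prove matching lower bounds. Every deterministic algorithm for the whole class needs $\binom{n+1}2$ queries, so the leading constant $1/2$ and the order of the running time are optimal. The bound $O(n\log n+n\sigma)$ is tight for each individual basis that includes AND and OR, even for randomized algorithms.

Finally we consider formulas with negations. Bshouty *et al.* (1994) learn these with $O(n)$ equivalence queries and $O(n^4)$ membership queries in time $O(n^4)$, using a transformation of Angluin *et al.* (1993). We obtain $O(n^2\log n)$ membership queries and time $O(n^3)$. This query bound is also below the $O(n^3)$ of Angluin *et al.* for the basis (AND, OR, NOT).

Several ingredients come from earlier work. From Bshouty *et al.* (1994) we take the use of maxterms that meet a minterm in one variable, and of projections that isolate subformulas. Their algorithm spends up to $O(n^2)$ queries on each edge of the formula, whereas ours recovers all the gates above a minterm together. Finding relevant variables by binary search is standard (see Blum *et al.* 1995). Our subroutine *Levels* is modeled on the path-based search for strong components (see Gabow 2000). Our subroutine *Classes* learns a partition by comparison with representatives, as in Reyzin & Srivastava (2007). It gains a factor $b^2$ by comparing blocks of size $b$. Such a gain is known for more informative partition oracles (Black *et al.* 2025; Chakrabarty *et al.* 2026).

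## 2. Basic Definitions

Let $V_n=\{X_1,\dots,X_n\}$, where $n\ge2$. We identify an assignment with the set of variables it sets to 1. A *minterm* of a monotone function $g$ on $V\subseteq V_n$ is a minimal set $S$ with $g(S)=1$. A *maxterm* is a minimal set $T$ with $g(V-T)=0$. A *projection* of $g$ is obtained by fixing some variables to constants.

For $m\ge 2$ and $1\le k\le m$, the function $Th_k^m$ is 1 when at least $k$ of its $m$ inputs are 1. It is an OR if $k=1$, an AND if $k=m$, and *proper* otherwise. A *monotone read-once threshold formula* is either a constant or a rooted tree of such gates whose leaves are distinct variables. Not every variable has to occur. In a general *read-once threshold formula* the leaves may be negated, and the *sign* of a variable records whether it is.

We draw the root at the top. A node counts as an ancestor of itself and as lying below itself. The lowest common ancestor of $x$ and $y$ is $lca(x,y)$.

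A monotone formula is *non-degenerate* if no AND gate has an AND child and no OR gate has an OR child. Merging adjacent gates achieves this without affecting the proper gates, so we assume that targets are non-degenerate. The non-degenerate formula for a function is unique up to the order of children (Heiman *et al.* 1990). We need uniqueness only in Section 5.2.

The *dual* of $g$ is $g^*(A)=1-g(V-A)$. Its formula is obtained by replacing each $Th_k^m$ by $Th_{m-k+1}^m$, and its minterms are the maxterms of $g$. For a proper gate $Th_k^m$ put
$$\kappa=\min(k,\,m-k+1)\ge2 ,$$
so that its skew is $m/\kappa^2$. Duality preserves skew. Let $\sigma(f)$ be the largest skew of a proper gate of $f$, or 0 if there is none.

**2.1. Identification with queries.** A *membership query* returns the value of the target $f$ on a chosen assignment. An *equivalence query* proposes a formula from the class, and receives either confirmation or an assignment on which that formula and $f$ differ. An assignment is *justifying* for $X$ if flipping $X$ in it changes the value of $f$. An algorithm *exactly identifies* $f$ if it outputs an equivalent formula from the class. An unqualified "query" is a membership query.

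We measure time as do Bshouty *et al.* (1994), whose minterm procedure asks $n$ queries in time $O(n)$. That is, the learner edits an assignment in place on a random access machine, and an oracle call takes one step. If queries must be written out in full, add $O(n)$ time per query.

## 3. Learning Monotone Read-Once Threshold Formulas

We begin with a search procedure and with the structure that a minterm induces on a formula. An outline of the algorithm, two technical lemmas and the subroutines follow. The complete algorithm and its analysis come last.

**3.1. Finding minterms by binary search.** Let $\varphi$ be a monotone predicate on the subsets of a list $Q$ of at most $n$ variables, with $\varphi(\emptyset)=0$ and $\varphi(Q)=1$. Binary search finds the shortest prefix of $Q$ satisfying $\varphi$ with $O(\log n)$ evaluations. Moving between successive prefixes takes $O(n)$ insertions and deletions in total.

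In all our uses, an evaluation is one query, and an insertion or deletion changes $O(1)$ bits of the query. We call an expense of $O(\log n)$ queries and $O(n)$ time a *unit*. Thus a search costs one unit.

The next procedure takes a monotone predicate with $\varphi(Q)=1$.

*Findmin*$(\varphi,Q)$

1. $M:=\emptyset$.
2. While $\varphi(M)=0$: find the shortest prefix $Q'$ of $Q$ with $\varphi(M\cup Q')=1$, add its last element $x$ to $M$, and set $Q:=Q'-\{x\}$.
3. Return $M$.

The equation $\varphi(M\cup Q)=1$ is invariant. When $x$ is selected, $\varphi$ is 0 on $(M\cup Q')-\{x\}$, and this set contains all other elements of the final output. So the output is a minimal set satisfying $\varphi$. The cost is $O(1+|M|)$ units.

**3.2. The frame of a minterm.** Fix a nonconstant, non-degenerate monotone formula $g$, regarded as a function on a set $V\subseteq V_n$. Fix also a minterm $S=\{y_1,\dots,y_s\}$ of $g$. The *frame* consists of the ancestors of the members of $S$.

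A minterm of a read-once formula with root $Th_k^m$ is a union of minterms of exactly $k$ of the inputs. By induction, every frame gate $Th_k^m$ has exactly $k$ children in the frame. Its other children give the *side formulas attached* to it:

- An AND gate has no side formula.
- A proper gate has $m-k$ side formulas, one for each child outside the frame.
- An OR gate has one side formula, the disjunction of all its children outside the frame.

Side formulas are non-degenerate. Their variable sets, together with $S$, partition the variables of $g$.

**Lemma 3.1.** *Let $y\in S$, and let $A\subseteq V$ satisfy $A\cap S=S-\{y\}$. Then $g(A)=1$ if and only if some side formula attached to an ancestor of $y$ is 1 on $A$.*

*Proof.* Every frame node that is not an ancestor of $y$ has value 1. Hence each gate $Th_k^m$ above $y$ has $k-1$ frame children of value 1 besides the child leading to $y$. It therefore computes the OR of that child and its side formulas. The leaf $y$ has value 0. □

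The *index* of a frame node is the least $i$ such that $y_i$ lies below it. Indices do not increase toward the root, and the nodes of index $i$ form a path going up from $y_i$. For $i=1,\dots,s$ in turn, put $Z_{i-1}=N_1\cup\dots\cup N_{i-1}$ and compute
$$N_i=\mathit{Findmin}(\varphi_i,\;V-S-Z_{i-1}),\qquad \varphi_i(N)=1-g(V-\{y_i\}-Z_{i-1}-N). \tag{1}$$

**Lemma 3.2.** *The set $N_i$ is the union of one maxterm from each side formula attached to a gate of index $i$.*

*Proof.* By Lemma 3.1, $\varphi_i(N)=1$ exactly when all side formulas attached to ancestors of $y_i$ are 0. These ancestors have index at most $i$ and include all gates of index $i$. By induction, the side formulas at smaller indices have maxterms in $Z_{i-1}$, so they are 0. Those at index $i$ have pairwise disjoint variable sets, contained in $V-S-Z_{i-1}$. Thus $\varphi_i(N)=1$ exactly when $N$ contains a maxterm of each of them. The lemma follows from the minimality of $N_i$. □

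Let $Z=N_1\cup\dots\cup N_s$. Call the members of $S$ *white* and those of $Z$ *black*. A black variable is *attached* to the same gate as its side formula. For $Y\subseteq S$ and $U\subseteq Z$, one query gives
$$q(Y,U)=g\bigl(V-Y-(Z-U)\bigr).$$
In this assignment a side formula is 1 exactly when it meets $U$, by the minimality of its maxterm.

**Lemma 3.3.**

(a) *$q(\{y\},U)=1$ if and only if some member of $U$ is attached to an ancestor of $y$.*

(b) *Suppose all members of $U$ are attached to the frame gate $v$. Then $q(Y,U)=1$ if and only if all of $Y$ lies below $v$ and the number of children of $v$ with a member of $Y$ below them is at most the number of side formulas meeting $U$.*

*Proof.* Part (a) follows from Lemma 3.1. In (b), all side formulas at gates other than $v$ are 0, so each frame gate other than $v$ computes the AND of its frame children. Hence the root is 1 exactly when $v$ is 1 and all of $Y$ lies below $v$. Likewise, a frame child of $v$ is 0 exactly when a member of $Y$ lies below it. Finally, $v$ is 1 exactly when its side formulas of value 1 are at least as numerous as its frame children of value 0. □

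**3.3. Outline of the algorithm.** Given $S$, we compute $Z$ and use $q$ to reconstruct the whole frame. To do so we cut the frame into paths, find which path hangs from which, and order the gates along each path. At each proper gate we then group variables according to the input they belong to.

This yields a maxterm of every side formula and a projection isolating it. The maxterm is a minterm of the dual side formula, which we learn recursively. Each variable is black in at most one call and white in exactly one. Apart from certain tests at proper gates, it costs $O(1)$ units in each of these calls.

**3.4. Two technical lemmas.** Let $t_i$ be the highest node of index $i$ that is not an AND gate; it may be the leaf $y_i$. Let $P_i$ be the path from $y_i$ to $t_i$, and let $g_i$ be the subformula rooted at $t_i$. A *branch* of $P_i$ is a frame node outside $P_i$ whose parent is on $P_i$.

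Let $p(j)$ be the index of the lowest non-AND gate strictly above $t_j$, or 0 if there is none. The choice of $t_j$ gives $p(j)<j$. For $0\le i\le s$ and $W\subseteq S$ put
$$C_i=\{y_j: p(j)=i\},\qquad G(W)=\bigwedge_{y_j\in W}g_j .$$

**Lemma 3.4.**

(a) *Each $p(j)$ can be computed in one unit.*

(b) *$g=G(C_0)$.*

(c) *For $i\ge1$, every member of $C_i$ lies below a branch of $P_i$. The subformula rooted at a branch $w$ is $G(W)$, where $W$ is the nonempty set of members of $C_i$ below $w$.*

*Proof.* (a) The non-AND gates strictly above $t_j$ are exactly the ancestors of $y_j$ that have index less than $j$ and carry a side formula. The lowest of them has the largest index. List the variables of $N_{j-1},N_{j-2},\dots,N_1$ in that order. Using Lemma 3.3(a), search for the first one attached to an ancestor of $y_j$. It belongs to $N_{p(j)}$. If there is none, $p(j)=0$.

(b), (c) For this proof, regard the root as the only branch belonging to $i=0$. Every branch $w$ is the highest node of its index. If $w$ is not an AND gate, then $w=t_j$ for some $j$, and we put $J(w)=\{y_j\}$.

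If $w$ is an AND gate, each child $u$ is a frame node and is not an AND gate. No node above $u$, except possibly $w$, shares its index. So each child is some $t_j$, and we let $J(w)$ consist of the corresponding $y_j$. In both cases the subformula at $w$ is $G(J(w))$.

Distinct branches of $P_i$ have disjoint subtrees. It therefore suffices to show that $C_i$ is the union of $J(w)$ over the branches belonging to $i$.

Let $y_j\in J(w)$. The non-AND gates strictly above $t_j$ are those strictly above $w$. If $i=0$ there are none. Otherwise the lowest one is on $P_i$, because the parent of $w$ is on $P_i$ and $t_i$ is not an AND gate. So $p(j)=i$.

Conversely, let $p(j)=i$. If $i=0$, let $w$ be the root. Otherwise go up from $t_j$, and let $w$ be the last node before $P_i$ is reached. All nodes strictly above $t_j$, up to and including $w$, are AND gates. By non-degeneracy, either $w=t_j$ or $w$ is an AND gate with child $t_j$. So $y_j\in J(w)$. □

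Fix $i\ge 1$. The *level* of a gate $v$ on $P_i$ is the set of $e\in C_i\cup N_i$ with $lca(e,y_i)=v$. It consists of the black variables attached to $v$ and the members of $C_i$ below the branches at $v$. The levels partition $C_i\cup N_i$. Write $e\succeq e'$ if the level of $e$ is equal to or above that of $e'$.

**Lemma 3.5.**

(a) *Every level is nonempty. It is all white at an AND gate, all black at an OR gate, and has both colors at a proper gate. The union of two consecutive levels has both colors.*

(b) *For $y\in C_i$ and $U\subseteq N_i$, we have $q(\{y\},U)=1$ if and only if $z\succeq y$ for some $z\in U$.*

(c) *For $z\in N_i$ and $Y\subseteq C_i$, we have $q(Y\cup\{y_i\},\{z\})=0$ if and only if $y\succeq z$ for some $y\in Y$.*

*Proof.* A gate $Th_k^m$ on $P_i$ has $k-1$ branches, and it has a side formula exactly when $k<m$. So (a) follows from Lemmas 3.2 and 3.4(c) and non-degeneracy. Part (b) is a case of Lemma 3.3(a).

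For (c), let $z$ be attached to $v$. By Lemma 3.3(b), the answer is 1 exactly when $Y\cup\{y_i\}$ lies below a single child of $v$. That child must be the one on $P_i$. So the answer is 1 exactly when every member of $Y$ is in a level strictly below that of $z$. □

**3.5. Ordering a path.** Given $e\in C_i\cup N_i$ and a subset of $C_i\cup N_i$ of the other color, Lemma 3.5 lets us find a member $e'\succeq e$ of the subset, or learn that there is none, in one unit. This suffices to recover the levels.

*Levels*$(i)$

1. Set $R:=C_i\cup N_i$. Start with an empty stack of sets and an empty output list.
2. While $R$ or the stack is nonempty:
   - (a) If the stack is empty, remove some $e$ from $R$ and push $\{e\}$.
   - (b) Let $K$ be the top set. For each color present in $K$, choose one $e\in K$ of that color and search $R$ for an $e'\succeq e$ of the other color. Stop at the first success.
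   - (c) If $e'$ was found, remove it from $R$ and test whether $e\succeq e'$. If so, add $e'$ to $K$. Otherwise push $\{e'\}$.
   - (d) If no $e'$ was found, pop $K$ and append it to the output list.
3. In the output list, unite each maximal run of all-white sets and each maximal run of all-black sets. Return the list in reverse order.

**Lemma 3.6.** *Levels$(i)$ returns the levels of $P_i$ from bottom to top. It costs $O(1+|C_i|+|N_i|)$ units.*

*Proof.* Each iteration removes an element from $R$ or pops a set, which gives the cost. Throughout the loop, each set on the stack lies within one level, and these levels rise strictly toward the top of the stack.

Let $e$ and $e'$ have different colors, and suppose $e$ is output strictly before $e'$. When the set containing $e$ is popped, $e'$ is either lower in the stack, or is in $R$ and was not found in step 2(b). In both cases $e$ is strictly higher than $e'$. Hence, for elements of different colors, $a\succeq a'$ implies that $a$ is output no later than $a'$.

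Now let $e$ be strictly higher than $e'$, with any colors. If the colors agree, Lemma 3.5(a) supplies an $x$ of the other color with $e\succeq x\succeq e'$. So in all cases $e$ is output no later than $e'$. They lie in different sets, so $e$ is output strictly earlier.

Each level is therefore a run of consecutive output sets, and the levels appear from top to bottom. A level with both colors is a single set, since each of its white elements is output together with each of its black elements. A level of one color is a run of sets of that color, and the run is maximal by Lemma 3.5(a). □

**3.6. Separating the inputs of a proper gate.** Let $v$ be a proper gate $Th_k^m$ on $P_i$, with $k$ and $m$ as yet unknown. Let $W$ and $B$ be the white and black parts of its level.

Put two members of $W\cup\{y_i\}$ in the same *class* if they lie below the same child of $v$. Put two members of $B$ in the same class if they belong to the same side formula. There are $k$ white classes, one of which is $\{y_i\}$, and $m-k$ black classes. Let $c(E)$ be the number of classes meeting $E$. Call a set $E$ of one color *independent* if $c(E)=|E|$, and *dependent* otherwise. For $Y\subseteq W\cup\{y_i\}$ and $U\subseteq B$, Lemma 3.3(b) says
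$$q(Y,U)=1\iff c(Y)\le c(U). \tag{2}$$
Independent sets of either color can thus be used to measure sets of the other.

**Lemma 3.7.** *In $O(|W|+|B|)$ units one can compute $\kappa$. Afterwards, one query tests the independence of any subset of $W$ or of $B$ having at most $\kappa$ elements.*

*Proof.* Start with the lists $Y^*=(y_i)$ and $U^*=()$. Alternate the following two scans, beginning with the first, until one fails. Each scan resumes where the previous scan of its color stopped.

- Scan $B$ for a $z$ with $q(Y^*,U^*\cup\{z\})=1$, and append it to $U^*$.
- Scan $W$ for a $y$ with $q(Y^*\cup\{y\},U^*)=0$, and append it to $Y^*$.

During a black scan $|Y^*|=|U^*|+1$, and during a white scan $|Y^*|=|U^*|$. By (2) and induction, both lists stay independent, and an element is accepted exactly when its class is new.

If a black scan fails, then $|U^*|=m-k$ and $|Y^*|=m-k+1\le k$. If a white scan fails, then $|Y^*|=k=|U^*|\le m-k$. In both cases $|Y^*|=\kappa$ and $|U^*|\ge\kappa-1$.

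By (2), a nonempty white set $Y$ of size at most $\kappa$ is independent exactly when $q(Y,U')=0$, where $U'$ is the prefix of $U^*$ of length $|Y|-1$. A black set $U$ of size at most $\kappa$ is independent exactly when $q(Y',U)=1$, where $Y'$ is the prefix of $Y^*$ of length $|U|$. □

The next procedure takes $E=W$ or $E=B$ and an integer $1\le b\le\kappa/2$. It keeps a set $R$ of representatives and a buffer $D$.

*Classes*$(E,b)$

1. $R:=\emptyset$ and $D:=\emptyset$.
2. For each $e\in E$ in turn:
   - (a) If $D\cup\{e\}$ is independent, add $e$ to $D$. Otherwise find the member of $D$ in the class of $e$, and link the two.
   - (b) If $|D|=b$ or $e$ is the last element, *flush* the buffer as follows. Cut $R$ into $\lceil |R|/b\rceil$ nonempty blocks of size at most $b$. For each block $H$, while $D$ is nonempty and $D\cup H$ is dependent, find $d\in D$ and $d'\in H$ in the same class, link them, and delete $d$ from $D$. Then set $R:=R\cup D$ and $D:=\emptyset$.
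3. Return the connected components of the links on $E$.

Call a test in step 2(b) *separating* if it finds $D\cup H$ independent.

**Lemma 3.8.** *Classes$(E,b)$ finds the classes of $E$ in time $O(|E|n)$. It makes at most $|E|(m/b^2+1)$ separating tests and $O(|E|\log n)$ other queries. The separating tests can be assigned to distinct pairs of elements of $E$ whose lowest common ancestor is $v$.*

*Proof.* Every tested set has size at most $2b\le\kappa$. The sets $R$ and $D$ are each independent throughout. Links stay within classes, and every processed element is connected by links to $R\cup D$. At the end $D$ is empty, so the output is correct.

In step 2(a), the required member of $D$ ends the shortest prefix that is dependent together with $e$. In step 2(b), take for $d$ the end of the shortest prefix of $D$ that is dependent together with $H$. Then find $d'$ as in step 2(a). Each element is processed once and deleted at most once. So the work other than separating tests costs $O(|E|)$ units.

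Each flush but the last consumes $b$ elements, and the first flush has $R=\emptyset$. Hence at most $|E|/b$ flushes make any test. Each makes at most $m/b+1$ separating tests, one per block. Such a test takes time $O(b)$ to set up and undo, starting from the assignment $V-Z$. This proves the stated counts and the time bound.

Assign to each separating test a pair $\{d,d'\}$ with $d\in D$ and $d'\in H$. These lie in different classes, so $lca(d,d')=v$. The pair determines the test: $d$ is the element processed later, it is in the buffer during only one flush, and $d'$ is in only one block of that flush. □

**3.7. The algorithm.** Query $f(\emptyset)$ and $f(V_n)$. If the answers agree, output that constant. Otherwise call *Learn*$(f,\mathit{Findmin}(f,V_n))$, and merge adjacent AND gates and adjacent OR gates in the result.

*Learn*$(g,S)$, where $S=\{y_1,\dots,y_s\}$ is a minterm of $g$

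1. Compute $N_1,\dots,N_s$ by (1), and let $Z$ be their union.
2. Compute $C_0,\dots,C_s$ by Lemma 3.4(a).
3. For $i:=s$ down to 1:
   - (a) $h:=y_i$.
   - (b) Take the levels returned by *Levels*$(i)$ in order. For a level with white part $W$ and black part $B$:
     - If $B=\emptyset$, set $h:=h\wedge G(W)$.
     - If $W=\emptyset$, set $h:=h\vee \mathit{Side}(i,B)$.
     - Otherwise compute $\kappa$ by Lemma 3.7 and put $b=\lfloor\kappa/2\rfloor$. Let *Classes*$(W,b)$ return $W_1,\dots,W_\alpha$, and let *Classes*$(B,b)$ return $B_1,\dots,B_\beta$. Set
     $$h:=Th_{\alpha+1}^{\alpha+\beta+1}\bigl(h,\,G(W_1),\dots,G(W_\alpha),\,\mathit{Side}(i,B_1),\dots,\mathit{Side}(i,B_\beta)\bigr).$$
   - (c) $g_i:=h$.
4. Return $G(C_0)$.

*Side*$(i,T)$

1. Let $g'$ be the projection of $g$ that sets $S-\{y_i\}$ to 1 and sets $\{y_i\}\cup(Z-T)$ to 0.
2. Return the dual of *Learn*$((g')^*,T)$.

**3.8. Correctness and complexity.**

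**Theorem 3.9.** *A deterministic algorithm exactly identifies every monotone read-once threshold formula $f$ on $V_n$ in time $O(n^2)$ with at most $\binom n2+O(n\log n)$ membership queries. More precisely, if $f$ contains $r\ge1$ variables, the time is $O(rn)$ and the number of queries is at most*
$$O(r\log n)+\min\left\{\binom r2,\;18\,r\,\sigma(f)\right\}.$$
*The algorithm is given neither $r$ nor $\sigma(f)$.*

*Proof.* We prove *Learn* correct by induction on the number of variables occurring in $g$. Suppose $T$ is the part of $Z$ in a side formula attached to a gate of $P_i$. Setting $Z-T$ to 0 forces all other side formulas to 0. By Lemma 3.1, the projection $g'$ then equals the given side formula. This formula has fewer variables than $g$, and $T$ is a minterm of its dual. So *Side*$(i,T)$ returns it.

By Lemmas 3.5(a) and 3.6, step 3(b) visits the gates of $P_i$ from bottom to top and recognizes the kind of each. At an OR gate, $B$ is the part of $Z$ in the single side formula. At a proper gate, Lemma 3.8 gives one set $W_a$ for each branch and one set $B_a$ for each side formula. Hence $k=\alpha+1$ and $m=\alpha+\beta+1$.

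Lemma 3.4(c) shows that the branches of AND gates and of proper gates are assembled correctly. The formulas $g_j$ needed for this are already available, because $p(j)=i$ implies $j>i$. Step 4 is correct by Lemma 3.4(b).

We turn to the cost. A recursive call writes its fixed bits into the query array once. A parity flag records whether its free bits and its answers are to be complemented. Thus simulation adds only constant overhead to each operation, at any depth. Entering a call, dualizing its result and restoring the array take time $O(n)$.

By Section 3.1 and Lemmas 3.4 and 3.6–3.8, one call costs $O(|S|+|Z|)$ units, apart from recursive calls and the queries of separating tests. The time of the separating tests is included in this bound. The sets $S$ of all calls partition the $r$ variables of $f$. The set $Z$ of a call is the union of the sets $S$ of its immediate subcalls. The total, including the initial *Findmin*, is therefore $O(r)$ units. This is time $O(rn)$ and $O(r\log n)$ queries.

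It remains to count separating tests. Each proper gate of $f$ is a frame gate in exactly one call. By Lemma 3.8, the tests at that gate are assigned to distinct pairs having the gate as lowest common ancestor. So there are at most $\binom r2$ separating tests in all.

Also, the sizes of the sets passed to *Classes* sum to at most $2r$, and $b=\lfloor\kappa/2\rfloor\ge\kappa/3$. By Lemma 3.8, there are at most $2r(9\sigma(f)+1)$ separating tests. □

**Corollary 3.10.** *Monotone read-once formulas over AND, OR and majority gates of arbitrary fan-in are exactly identifiable with $O(n\log n)$ membership queries in time $O(n^2)$. If all threshold gates of fan-in at most $d$ are also allowed, $O(n\log n+nd)$ queries suffice.*

*Proof.* A majority gate has $\kappa\ge m/2$, and hence bounded skew. Every proper gate has skew at most $m/4$. □

## 4. Lower Bounds

**4.1. The whole class.** The first bound is a teaching set argument in the sense of Goldman & Kearns (1995). A quadratic bound of this kind for read-once formulas over all binary gates is due to Voronenko (2002).

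**Theorem 4.1.** *For $n\ge3$, every deterministic algorithm that exactly identifies monotone read-once threshold formulas on $V_n$ asks at least $\binom{n+1}2$ membership queries in the worst case. Hence the deterministic query complexity of the class is $n^2/2+O(n\log n)$.*

*Proof.* Let the target be $Th_2^n$. For each variable $X$, the formula $X\vee Th_2^{n-1}(V_n-\{X\})$ differs from the target only on the assignment $\{X\}$. For each pair $\{X,Y\}$, the formula $Th_2^{n-1}(X\vee Y,\;V_n-\{X,Y\})$ differs from it only on $\{X,Y\}$. All these $n+\binom n2$ assignments must be queried. □

**4.2. Each basis separately.** Let $\mathcal B$ be a set of threshold functions that includes all ANDs and ORs. Recall that the leaves of a nonconstant formula are variables, so no further gates can be formed by substituting constants. Let $\sigma_{\mathcal B}(n)$ be the largest skew of a proper function in $\mathcal B$ with fan-in less than $n$, or 0 if there is none.

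**Theorem 4.2.** *The number of membership queries needed to exactly identify monotone read-once formulas over $\mathcal B$ on $V_n$ is*
$$\Theta\bigl(n\log n+n\,\sigma_{\mathcal B}(n)\bigr).$$
*This holds both for deterministic algorithms and for randomized algorithms with success probability at least $2/3$. The implied constants do not depend on $\mathcal B$.*

*Proof.* Every target either satisfies $\sigma(f)\le\sigma_{\mathcal B}(n)$ or is a single gate $Th_k^n$. Run the algorithm of Theorem 3.9 with the query budget for the first case. If the budget is exceeded, the target is some $Th_k^n$, and binary search finds $k$. This proves the upper bound.

Suppose a randomized algorithm asks at most $Q$ queries. For any family of targets, we can fix its random choices so that it identifies at least two thirds of the family.

First let $a=\lfloor n/2\rfloor$, and take the $a!$ formulas $\bigvee_{j\le a}(X_j\wedge X_{a+\rho(j)})$, where $\rho$ is a permutation of $\{1,\dots,a\}$. Then $2^Q\ge\frac23a!$, so $Q=\Omega(n\log n)$. This completes the proof if $\sigma_{\mathcal B}(n)=0$.

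Otherwise let $Th_k^m$ attain $\sigma_{\mathcal B}(n)$. By dualizing the basis if necessary, assume $\kappa=k$. Choose $\ell=\lfloor n/(m+1)\rfloor\ge n/(3m)$ disjoint blocks of $m+1$ variables. In block $j$ choose a pair $\pi_j$, and apply $Th_k^m$ to the OR of that pair and the other $m-1$ variables. Let the target be the OR of these $\ell$ formulas.

Write $A_j$ for the part of an assignment $A$ in block $j$. The target is 0 on $A$ exactly when
$$|A_j|\le k\ \text{ for all } j,\qquad\text{and}\qquad \pi_j\subseteq A_j\ \text{ whenever } |A_j|=k. \tag{3}$$
In particular, the $\binom{m+1}2^\ell$ choices of pairs give different functions.

Fix the random choices for this family. Say that a query $A$ *exposes* block $j$ if its answer is 0 and $|A_j|=k$. When a block is first exposed, record the number of the query and the position of $\pi_j$ among the $\binom k2$ pairs in $A_j$. Blocks first exposed by the same query are recorded in increasing order.

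The record determines the run, as we see by replaying it:

- If the number of the current query is in the record, its answer is 0. The newly exposed blocks are the previously unexposed ones with $|A_j|=k$, and the record gives their pairs.
- If the number is absent and some unexposed block has $|A_j|=k$, the answer is 1.
- In the remaining case, (3) determines the answer from pairs already known.

The query numbers in a record form a nondecreasing sequence of length at most $\ell$ in $\{1,\dots,Q\}$. There are $\binom{Q+\ell}{\ell}$ such sequences. Correctly identified targets have different records, so
$$\frac23\binom{m+1}2^{\ell}\le\binom{Q+\ell}{\ell}\binom k2^{\ell}\le\left(\frac{3(Q+\ell)}{\ell}\binom k2\right)^{\ell}.$$
Taking $\ell$th roots gives
$$Q+\ell\ \ge\ \frac29\,\ell\,\frac{m^2}{k^2}\ \ge\ \frac2{27}\,n\,\sigma_{\mathcal B}(n).$$
Since $\ell\le n$ and $Q=\Omega(n\log n)$, the lower bound follows. □

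## 5. Transformations

We now allow negations. Once the signs of the variables are known, complementing the negated ones reduces the problem to the monotone case.

**5.1. Membership queries and justifying assignments.** In this model the learner receives a justifying assignment for each variable of the target. As Bshouty *et al.* (1994) observe, each one reveals a sign at the cost of one query.

**Corollary 5.1.** *Given justifying assignments, the deterministic membership query complexity of read-once threshold formulas is $(\frac12+o(1))n^2$, and time $O(n^2)$ suffices.*

*Proof.* The upper bounds follow from Theorem 3.9. For the lower bound, fix $n$ justifying assignments for $Th_2^n$. Their validity depends on at most $2n$ function values. So they remain valid for all but at most $2n$ of the alternatives in the proof of Theorem 4.1. □

**5.2. Membership and equivalence queries.** The transformation of Angluin *et al.* (1993) obtains signs from counterexamples and reruns the monotone algorithm after each new sign. Applied directly to Theorem 3.9, it gives $O(n^3)$ membership queries. We do better by sharing the separating tests among the runs.

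**Theorem 5.2.** *Read-once threshold formulas on $V_n$ can be exactly identified in time $O(n^3)$ with $O(n^2\log n)$ membership queries and at most $n+1$ equivalence queries.*

*Proof.* Keep a set $K$ of variables of known sign, initially empty. In each round, consider the projection $A\mapsto f(A\cap K)$. Make it monotone by complementing the negated variables of $K$, learn it, restore the signs, and submit the result as an equivalence query.

A counterexample $A$ satisfies $f(A)\ne f(A\cap K)$. Binary search along a chain from $A\cap K$ to $A$ finds two adjacent assignments with different values. They reveal the sign of a variable outside $K$, which we add to $K$. So there are at most $n+1$ rounds.

Run the monotone algorithm with $b=1$ in every call of *Classes*. The proof of Theorem 3.9 still gives time $O(n^2)$ per round, and $O(n\log n)$ queries per round besides the separating tests. Each separating test now concerns a single pair of variables, and no pair has two such tests in one round.

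Let $F$ and $F'$ be the non-degenerate monotone formulas of two consecutive rounds. Call a pair *proper in* a formula if both variables occur there and their lowest common ancestor is a proper gate. By uniqueness, $F$ is obtained from $F'$ by fixing one variable, eliminating constants and one-input gates, and merging adjacent ANDs and adjacent ORs.

These operations never turn an AND or an OR into a proper gate. So each proper gate $w$ of $F$ is what remains of a proper gate $w'$ of $F'$. The map $w\mapsto w'$ is injective, and every pair with lowest common ancestor $w$ in $F$ has lowest common ancestor $w'$ in $F'$. In particular, a pair that is proper in one round is proper in all later rounds.

Before learning $F'$, tabulate the lowest common ancestors in $F$ in time $O(n^2)$. Suppose that, while treating a gate $v$ of $F'$, we find an independent pair whose lowest common ancestor in $F$ is a proper gate $w$. Then $w'=v$. For the rest of the work at $v$, we declare every pair with lowest common ancestor $w$ in $F$ independent without a query.

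By injectivity, at most one separating query per gate is now spent on a pair that is proper in $F$. This makes $O(n)$ such queries per round. Every other separating query concerns a pair that is proper in $F'$ but not in $F$, and each pair has this status in at most one round. So there are $O(n^2)$ separating queries over all rounds, and $O(n^2\log n)$ membership queries in total. □

## 6. Conclusions

The deterministic membership query complexity of monotone read-once threshold formulas is $(\frac12+o(1))n^2$, and it is attained in quadratic time. Over a restricted basis that includes AND and OR, the complexity is determined up to a constant factor by the largest skew available.

Three questions remain. Our bounds for the whole class differ by an additive $O(n\log n)$, and we do not know the exact value. For bases of small skew, we do not know whether the running time can be brought close to the number of queries. Finally, we have no lower bound matching Theorem 5.2.
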